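# Bayesian Optimization via Random Embeddings Can Stall When Queries Are Projected onto the Box

Claude

*Autonomous unpublished manuscript*

## Abstract

The REMBO algorithm optimizes a function of low effective dimensionality by running expected improvement in a random subspace and projecting infeasible queries onto the box. Its regret bound covers only a variant that never projects, and its authors posed the analysis of the actual algorithm as an open problem. We show that the bound does not extend. We work with two-dimensional embeddings, exact computation, and the low-dimensional squared exponential kernel with any fixed length scale at most 1/50. For each such length scale we construct objectives of effective dimension two that satisfy the bound's assumptions, yet on which REMBO, with positive probability, never exceeds half of the best value in its search region. The probability is at least an absolute constant for a suitable off-centre box, and also for the standard cube if the first query is unfavourable. Without projection, we prove that a two-dimensional embedding of an objective of effective dimension one has regret $\exp(-c\sqrt t\log t)$ under the original smoothness assumption. This settles the smallest case of a second question about REMBO.

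## 1. Introduction

Consider a blackbox function $f$ that is to be maximized over a box $\mathcal X\subset\mathbb R^D$ and that varies only along an unknown subspace of dimension $d_e$. The REMBO algorithm of Wang et al. (2016) draws a standard Gaussian matrix $A\in\mathbb R^{D\times d}$ and applies expected improvement (EI) to
$$g(y)=f(p_{\mathcal X}(Ay)),\qquad y\in\mathcal Y\subset\mathbb R^d,$$
where $p_{\mathcal X}$ is the Euclidean projection onto $\mathcal X$.

Theorem 11 of Wang et al. gives simple regret $O(t^{-1/d})$ with probability $1-\epsilon$ for a small enough length scale $\ell(\epsilon)$. It assumes that $f$, on its effective subspace, lies in the reproducing kernel Hilbert space (RKHS) of a skew squared exponential kernel. It also requires $d=d_e$ and confines the search to $A^{-1}(\mathcal X)$, so that nothing is projected. We call this variant *restricted REMBO*. Wang et al. ask for regret bounds in the presence of projection, and conjecture that their bound persists when $d>d_e$.

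Projection is known to cause practical difficulties. Binois et al. (2015, 2020) address its lack of injectivity. Letham et al. (2020) demonstrate that it makes $g$ hard to model with a stationary kernel, and Nayebi et al. (2019) avoid it by hashing. These works do not decide whether it can prevent convergence.

For EI itself, Bull (2011) gives convergence rates on the RKHS, and Vazquez and Bect (2010) prove that the queries are dense for sufficiently rough kernels. The closest precursor of our work is by Yarotsky (2013). In one dimension, with the squared exponential kernel, he shows that the queries can converge to the starting point. He then alters the objective away from the queries to obtain a smooth function on which EI fails.

We borrow this last step and let the projection make the alteration. To do so, we need a trap that works in the plane, holds from the first query, and tolerates the randomness of $A$. Our trap is a bump whose maximum is attained on an ellipse. The ellipse always offers some expected improvement, so EI travels far only if the distant posterior variance decays slowly. We prove that the queries near the ellipse make this variance decay too fast.

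Our results concern $d=2$, the low-dimensional kernel with fixed hyper-parameters, and exact computation. Theorem 2 gives three counterexamples to convergence under projection. Theorem 3 describes the trap. Theorem 6 proves the conjecture of Wang et al. for $d_e=1$ and $d=2$.

## 2. Bayesian Optimization

We use a zero-mean Gaussian process prior. After rescaling by $\ell$, its kernel on $\mathbb R^2$ is $k_z(y)=e^{-|y-z|^2/2}$. The RKHS $\mathcal H$ has the orthonormal basis $e_\alpha(y)=y^\alpha e^{-|y|^2/2}/\sqrt{\alpha!}$, and $\|\psi\|^2$ is proportional to $\int|\hat\psi(\xi)|^2e^{|\xi|^2/2}d\xi$. A unit vector $\psi\in\mathcal H$ extends to an entire function with $|\psi(z)|\le e^{|\mathrm{Im}\,z|^2}$. In particular, its derivatives of each fixed order are bounded on $\mathbb R^2$ by an absolute constant. We write $\mathbb D(L)$ for the closed disc of radius $L$ about the origin.

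Suppose that $F$ has been observed at $y_1,\dots,y_t$ in a compact set $Y$. Let $\Pi_t$ be the orthogonal projection onto the span of $k_{y_1},\dots,k_{y_t}$. Its kernel $I_t$ consists of the functions that vanish at these queries. The posterior standard deviation is
$$\sigma_t(y)=\|k_y-\Pi_tk_y\|=\max\{\psi(y):\psi\in I_t,\ \|\psi\|\le1\}.$$
Away from the queries, the maximum is attained by the *unit residual* $v_{t,y}=(k_y-\Pi_tk_y)/\sigma_t(y)$. If $F\in\mathcal H$, the posterior mean is $\mu_t=\Pi_tF$, and $F(y)-\mu_t(y)=\sigma_t(y)\langle F,v_{t,y}\rangle$.

Let $F_t^+$ be the best observed value; a query attaining it is an *incumbent*. Put $\tau(z)=\mathbb E(z+Z)_+$ for a standard normal $Z$. The first query is arbitrary, and $y_{t+1}$ is any maximizer over $Y$ of
$$u_t(y)=\sigma_t(y)\,\tau\!\left(\frac{\mu_t(y)-F_t^+}{\sigma_t(y)}\right).$$
This function is zero at earlier queries and positive elsewhere, so the queries are distinct. For $b\ge0$,
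$$z_+\le\tau(z)\le z_++1,\qquad \tfrac13e^{-(b+2)^2/2}\le\tau(-b)\le e^{-b^2/2}.\tag{1}$$

We use the notation
$$\gamma(y)=\max_YF-F(y),\quad\gamma_j=\gamma(y_j),\quad\delta_t=\min_{j\le t}\gamma_j,\quad\eta_t=\max_Yu_t,\quad p_j=\sigma_{j-1}(y_j).$$
Thus $\delta_t$ is the simple regret. The following bounds are standard (cf. Bull, 2011). If $|F-\mu_t|\le R\sigma_t$ on $Y$, then (1) gives
$$\delta_t-\gamma(y)-R\sigma_t(y)\le u_t(y)\le(\delta_t-\gamma(y))_++(R+1)\sigma_t(y).\tag{2}$$
If $x$ maximizes $F$ on $Y$ and $F(x)-\mu_t(x)\le b\,\sigma_t(x)$, then
$$\eta_t\ge\sigma_t(x)\tau(-b).\tag{3}$$

## 3. Random Embedding with Projection

We first specify the class of objectives and what we mean by failure.

**Definition 1.** A function $h:\mathbb R^2\to\mathbb R$ is *band-limited* if its Fourier transform is smooth and compactly supported. A function on $\mathbb R^D$ is *admissible* if it is a nonzero band-limited function composed with an affine map of rank two. A run of REMBO *stalls* if $\max_{\mathcal Y}g>0$ and $g(y_t)\le\frac12\max_{\mathcal Y}g$ for all $t$.

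An admissible function has effective dimension two. It satisfies the RKHS assumption of Wang et al. for every skew squared exponential kernel.

**Theorem 2.** *There are absolute constants $\pi_0,\varepsilon_0>0$ with the following property. Let $d=2$, let $\mathcal Y\supseteq\mathbb D(1)$ be compact, and fix $0<\ell\le1/50$. Run REMBO with the low-dimensional kernel of length scale $\ell$, breaking ties arbitrarily.*

1. *Let $\mathcal X=[-1,1]^D$ with $D\ge2$. There is an admissible $f$, depending only on $x_1,x_2$, for which the following event has positive probability over $A$. Every $y\in\mathcal Y$ with first coordinate at least $0.6$ is mapped to a global maximizer of $f$, and REMBO started at $0$ stalls.*

2. *Let $\mathcal X=[-1,1]^D$ with $D\ge3$. There is an admissible $f$, globally maximized at the centre of $\mathcal X$, for which the following event has probability at least $\pi_0$. The set $\mathcal Y$ contains a disc of radius $\varepsilon_0\ell$, depending on $A$, such that REMBO stalls from every first query in that disc.*

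3. *There are a dimension $D$, a box $\mathcal X=[-b,3b]^D$ with $b>0$, and an admissible $f$ for which REMBO started at $0$ stalls with probability at least $\pi_0$.*

The proof is in Section 3.2. On each of these objectives, restricted REMBO with the same $\ell$ has vanishing regret on its own search region, almost surely and from every first query (see Appendix D). In part 2 it therefore approaches the global maximum.

The length scale $\ell(\epsilon)$ of Wang et al. depends only on $\epsilon$, $d$ and the kernel class, and it tends to zero with $\epsilon$. Parts 2 and 3 show that under projection, shrinking the length scale in this way cannot bring the worst-case failure probability below $\pi_0$. Neither can enlarging $\mathcal Y$.

### 3.1 A Trap for Expected Improvement

For $a\ge1$ let
$$F_a(y)=(1+a|y|^2/2)\,e^{-|y|^2/2}.$$
If $a>1$, its radial profile increases up to the radius $\rho=\sqrt{2(a-1)/a}$, has negative second derivative there, and then decreases. For a matrix $B$ near the identity, put
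$$r(y)=|By|/\rho-1,\qquad\Gamma=\{y:r(y)=0\}.$$

**Theorem 3.** *There are absolute constants $a\in(1,1.1)$ and $\varepsilon_0\in(0,1/100)$ such that for all $L\ge5$ and $Q>0$ there exist $M,\beta>0$ with the following property. Let $\|B-I\|\le\varepsilon_0$, and let $Y$ be compact with $\mathbb D(5)\subseteq Y\subseteq\mathbb D(L)$. Suppose that $G\in\mathcal H$ satisfies*
$$\|G\|\le Q,\qquad |G|\le\beta\ \text{ on }\mathbb D(1),\qquad G=0\ \text{ and }\ \nabla G=0\ \text{ on }\Gamma.$$
*Then EI on $Y$, applied to $F=M(F_a\circ B+G)$ and started within distance $\varepsilon_0$ of $\Gamma$, never leaves $\mathbb D(5)$.*

The proof is in Appendix C. Its main ingredient says that by the time EI has learned $F$ on $\Gamma$, the variance is small everywhere.

**Proposition 4.** *Fix $\rho\in(0,1/2)$, $L\ge5$ and $C_0\ge1$. There are $C,M_0$ such that the following holds for $M\ge M_0$, $\|B-I\|\le1/100$ and compact $Y$ with $\mathbb D(5)\subseteq Y\subseteq\mathbb D(L)$. Run EI on a function $F\in\mathcal H$ such that*

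- *(a) $\|F\|\le C_0M$;*
- *(b) $Mr^2/C_0\le\gamma\le C_0Mr^2$ on $Y$;*
- *(c) every $y\in Y$ with $\gamma(y)\le\gamma_1$ lies in $\mathbb D(1)$ and satisfies $|\nabla F(y)|^2\ge\gamma(y)$.*

*For $\Lambda\ge M^2/100$, let $T(\Lambda)$ be the first $t$ with $\max_\Gamma\sigma_t\le e^{-\Lambda}$. Then $T(\Lambda)\le C\Lambda^4$ and $\max_Y\sigma_{T(\Lambda)}\le\Lambda^{-2}$.*

The proof is in Appendix B. The idea is that EI must learn the normal derivative along $\Gamma$, so it places many queries in each of about $\log\Lambda$ thin shells around $\Gamma$. A function vanishing at all these queries nearly vanishes to order $\log\Lambda$ on $\Gamma$. In $\mathcal H$, this forces it to be small on all of $Y$.

### 3.2 From the Trap to REMBO

We now add a distant, higher peak to the trap and make the sum band-limited.

**Lemma 5.** *For $L\ge5$ and $W\ge1$ there is $M>0$ such that, for every sufficiently distant $w_1\in\mathbb R^2$, some band-limited $h$ has the following properties.*

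- *$h\ge3M$ within distance $W$ of $w_1$, and $h\le3M/2$ on $\mathbb D(|w_1|/2)$.*
- *For every $B$ with $\|B-I\|\le\varepsilon_0$, Theorem 3 applies to $F=h\circ B$. It also applies if $h$ is first rotated.*

*Proof.* Let $\mathcal H'$ be the RKHS with length scale $1.1$. Its norm is invariant under translations and rotations and dominates the supremum norm. By the Fourier formula, the maps $\psi\mapsto\psi\circ B$ are uniformly bounded from $\mathcal H'$ to $\mathcal H$. Put $P_0(w)=|w|^2-\rho^2$ and
$$G_1(w)=6\,\frac{P_0(w)^2}{P_0(w_1)^2}\,e^{-|w-w_1|^2/(2W^2)}.$$
As $|w_1|\to\infty$, the translate $G_1(w_1+\cdot)$ tends in $\mathcal H'$ to $6e^{-|w|^2/(2W^2)}$. Hence $G_1$ has bounded norm, eventually exceeds $3.5$ within distance $W$ of $w_1$, and tends to zero uniformly on $\mathbb D(|w_1|/2)$. The norm bound fixes $Q$, and with it $M$ and $\beta$, before $w_1$ is chosen.

Multiply the Fourier transforms of $F_a$ and of the Gaussian factor of $G_1$ by a smooth radial cutoff $\chi(\xi/n)$, where $\chi=1$ near zero. By dominated convergence, this gives band-limited functions tending to $F_a$ and $G_1$ in $\mathcal H'$. The second retains the factor $P_0^2$.

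Fix a radial band-limited $\phi$ that is nonzero on $|w|=\rho$. Adding to the first function multiples of $\phi$ and $P_0\phi$ that tend to zero, we make its value and gradient agree with those of $F_a$ on this circle. The sum of the two functions is then $F_a+G_0$, where $G_0$ is arbitrarily close to $G_1$ and vanishes with its gradient on the circle. Take $h=M(F_a+G_0)$. ∎

*Proof of Theorem 2.* Take $L=(1+\max_{\mathcal Y}|y|)/\ell$ and $|w_1|\ge12$ in Lemma 5. In each part we give a coordinate $z=y/\ell+\text{const}$ in which $\mathcal Y$ lies between $\mathbb D(5)$ and $\mathbb D(L)$, and in which $g=h(Bz)$ for $|z|\le5$. By Theorem 3 and induction, a run on $g$ started within $\varepsilon_0$ of $\Gamma$ is also a run on $h\circ B$. It never observes more than $3M/2$, so it stalls if $\max_{\mathcal Y}g\ge3M$.

In parts 1 and 2, take $W=1$ and let $w^\star$ be a global maximizer of $h$, so that $|w^\star|\ge|w_1|/2$. Put $w_0=(0,\rho)$.

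*Part 1.* Rotate $h$ so that $w^\star=(0,|w^\star|)$, and set
$$s=\frac1{\ell(|w^\star|-\rho)},\qquad B_\star=\begin{pmatrix}2&s\\3&s\end{pmatrix},\qquad f(x)=h\big(w_0+B_\star^{-1}(x_1,x_2)/\ell\big).$$
Every $x$ with $x_1=x_2=1$ maximizes $f$. Let $A'$ consist of the first two rows of $A$. With positive probability, $A'$ lies in any given neighbourhood of $B_\star$. If $s$ and this neighbourhood are small enough, then three things hold:

- $B=B_\star^{-1}A'$ is within $\varepsilon_0$ of $I$;
- both entries of $A'y$ exceed $1$ for all $y\in\mathcal Y$ with first coordinate at least $0.6$;
- $A'y\in[-1,1]^2$ for $|y|\le6\ell$.

Use $z=B^{-1}w_0+y/\ell$, which places $y=0$ on $\Gamma$.

*Part 2.* Rotate $h$ so that $w^\star=(-|w^\star|,0)$. With $\alpha=|w^\star|-1/(2\ell)$, set
$$f(x)=h\big(\alpha(x_1-1)+(x_2-\tfrac12)/\ell,\ x_3/\ell\big),$$
so that $f(0)=h(w^\star)$. Let $B$ consist of rows 2 and 3 of $A$. Consider the event that $\|B-I\|\le\varepsilon_0$ and that row 1 is within $1/10$ of $(4,0)$. Its probability is a positive absolute constant.

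Use $z=(y-B^{-1}(\frac12,0))/\ell$. If $|z|\le5$, then $|y-(\frac12,0)|\le0.11$. The first entry of $Ay$ is therefore projected to $1$, while the next two are unchanged. This gives $g=h(Bz)$.

*Part 3.* Let $D$ be even and $b=\frac12\sqrt{\log D}$. Let $\Phi$ have the orthonormal columns $D^{-1/2}(1,1,\dots,1)$ and $D^{-1/2}(1,-1,\dots,1,-1)$, and set $f(x)=h(w_0+\Phi^\top x/\ell)$. The matrix $B=\Phi^\top A$ is standard Gaussian. Let $\pi_1$ be the probability that $\|B-I\|\le\varepsilon_0$.

At $y=(1,0)$, the entries of $p_{\mathcal X}(Ay)$ are independent, with variance at most one and mean
$$m=\tau(-b)-\tau(-3b)=D^{-1/8+o(1)}.$$
Choose $W=3/(\ell\sqrt{\pi_1})$ and $w_1=w_0+(\sqrt D\,m/\ell,0)$, which is sufficiently distant when $D$ is large. By Chebyshev's inequality, $g(1,0)\ge3M$ except with probability $2\pi_1/9$.

No point with $|y|\le6\ell$ is projected, except with probability at most $D\exp(-b^2/(72\ell^2))\le D^{-7}$. For large $D$, all three events hold with probability at least $\pi_1/2$. Use $z=B^{-1}w_0+y/\ell$. ∎

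### 3.3 A Superfluous Embedding Dimension

When $d>d_e$, the function $f(Ay)$ is constant along some direction, so the usual RKHS argument does not apply. In the smallest such case, convergence nevertheless holds, and it is much faster than $t^{-1/2}$.

**Theorem 6.** *Let $\mathcal X\subset\mathbb R^D$, with $D\ge2$, be compact and convex and contain the origin in its interior. Let $f(x)=h(\phi^\top x)$, where $|\phi|=1$ and $h$ lies in the squared exponential RKHS on $\mathbb R$ with length scale $s$. If $A\in\mathbb R^{D\times2}$ has rank two and $0<\ell\,|A^\top\phi|\le s$, then restricted REMBO has simple regret at most $\exp(-c\sqrt t\log t)$ on $A^{-1}(\mathcal X)$ for all large $t$. Here $c>0$ may depend on $f$, $A$, $\mathcal X$ and $\ell$.*

The proof is in Appendix D. For Gaussian $A$, the condition holds with probability $1-e^{-s^2/(2\ell^2)}$.

## 4. Conclusion

The restriction to $A^{-1}(\mathcal X)$ in the regret bound of Wang et al. cannot simply be removed. Already for $d=d_e=2$, projection can make EI stall on a band-limited objective.

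Our objectives depend on $\ell$ and $\mathcal Y$ and are large compared with the prior standard deviation. We have not estimated $\pi_0$. For the standard cube with first query $0$, we prove only that the failure probability is positive. The high-dimensional kernel, adaptive hyper-parameters, and the remaining cases with $d>d_e$ are not covered here.

## Appendix A. Preliminary Results

In Appendices A and B, the constants $c,C>0$ depend only on $\rho$, $L$ and $C_0$, and may change from line to line.

**Lemma 7.** *Let $z_1,\dots,z_t\in\mathbb D(L)$ be distinct. Let $v_1,\dots,v_t$ be the Gram–Schmidt basis of $k_{z_1},\dots,k_{z_t}$, with span $V$, and let $S$ be multiplication by a coordinate. Then $\|Sv_j\|^2\le j+L^2$. Multiplication by a monomial of degree $m\le2$ has norm at most $Ct^m$ on $V$. For fixed $t$, the unit vectors of all such spaces $V$ form a relatively compact subset of $\mathcal H$.*

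*Proof.* In the basis $e_\alpha$, the coordinate multiplications $S_1,S_2$ are weighted shifts with $S_i^*S_l-S_lS_i^*=\mathbf 1_{i=l}$. Hence $\|Sv\|^2=\|S^*v\|^2+\|v\|^2$.

Each $k_z$ is an eigenvector of $S^*$, and the eigenvalue is a coordinate of $z$. So the matrix $s_{il}=\langle S^*v_l,v_i\rangle$ is upper triangular, with $|s_{ll}|\le L$. Bessel's inequality gives
$$\sum_{i<j}\sum_{l\le j}s_{il}^2\le\sum_{i<j}\|Sv_i\|^2=j-1+\sum_{i<j}\sum_{l<j}s_{il}^2.$$
Thus $\sum_{i<j}s_{ij}^2\le j-1$, so $\|S^*v_j\|^2\le j-1+L^2$. This proves the first claim.

It also shows that $S^*$ maps $V$ to itself with norm at most $Ct$. The commutation relation then gives the second claim. Finally, $\sum_\alpha|\alpha|\langle v,e_\alpha\rangle^2=\|S_1^*v\|^2+\|S_2^*v\|^2\le Ct^2$ for unit $v\in V$, which gives compactness. ∎

We use the coordinates $y=(1+r)\rho B^{-1}(\cos\theta,\sin\theta)$ and $\zeta=e^{i\theta}$. If $\|\psi\|\le1$, we can expand
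$$\psi=\sum_{l\ge0}r^l\psi_l(\zeta),$$
with each $\psi_l$ holomorphic on $\mathbb C\setminus\{0\}$. Cauchy's estimate on $|r|=1$ and on $|r|=\sqrt l$ gives, respectively,
$$|\psi_l(\zeta)|\le e^{C(|\zeta|^2+|\zeta|^{-2})},\qquad\|\psi_l\|_\infty\le C^ll^{-l/2}\quad(l\ge1).\tag{4}$$
Here $\|\cdot\|_\infty$ is taken over the unit circle.

Let $q$ be the polynomial of degree at most $2m$ that interpolates $\zeta^m\psi_l$ at nodes $\zeta_0,\dots,\zeta_{2m}$ on the unit circle, repetitions allowed. Apply Hermite's remainder formula on the circles of radii $2\sqrt m$ and $1/(2\sqrt m)$. By (4), for $m\ge1$ and $|\zeta|=1$,
$$|\zeta^m\psi_l(\zeta)-q(\zeta)|\le C^mm^{-m/2}\prod_i|\zeta-\zeta_i|.\tag{5}$$

Call a sequence of points *$\varepsilon$-free* if each kernel $k_z$ has distance at least $\varepsilon$ from the span of the preceding ones. This property passes to subsequences. The next proof adapts the determinant argument of DeVore et al. (2013).

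**Lemma 8.** *(i) For $\lambda\ge3$, an $e^{-\lambda}$-free sequence in $\mathbb D(L)$ has at most $C(\lambda/\log\lambda)^2$ points.*

*(ii) Fix an integer $\kappa\ge1$. For large $\lambda$, an $e^{-\kappa\lambda}$-free sequence in $\{|r|\le e^{-\lambda}\}$ has at most $C_\kappa\lambda/\log\lambda$ points.*

*(iii) Let $\omega$ be a monic polynomial of degree $n\ge1$ with zeros on the unit circle. If the points in (ii) also satisfy $|\omega(\zeta)|\le e^{-\lambda/2}$, there are at most $C_\kappa n$ of them.*

*Proof.* Suppose that the kernels of $2N$ points of an $\varepsilon$-free sequence lie within $\varepsilon^2/3$ of an $N$-dimensional subspace. Their Gram determinant is at least $\varepsilon^{4N}$. The largest $N$ eigenvalues sum to at most $2N$, and the others to at most $2N\varepsilon^4/9$. So the determinant is at most $(4\varepsilon^4/9)^N$, a contradiction.

To bound the length of the sequence by $2N$, it therefore suffices to find $N$ continuous linear conditions that force $|\psi|\le\varepsilon^2\|\psi\|/3$ at its points. Let $\|\psi\|=1$.

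For (i), require $\psi\perp e_\alpha$ for $|\alpha|<m$. Then $|\psi|^2\le L^{2m}/m!$ on $\mathbb D(L)$, and $m=\lceil C\lambda/\log\lambda\rceil$ suffices.

For (ii) and (iii), the terms with $l\ge3\kappa$ contribute at most $Ce^{-3\kappa\lambda}$. For each $l<3\kappa$, require $\psi_l$ to vanish at $2m+1$ nodes, counted with multiplicity. In (ii), take any nodes and $m=\lceil8\kappa\lambda/\log\lambda\rceil$. In (iii), take each zero of $\omega$ repeated $6\kappa$ times, and one further node. In both cases (5) gives $|\psi_l|\le Ce^{-3\kappa\lambda}$ at the points, which suffices for large $\lambda$. ∎

**Lemma 9.** *In the setting of Proposition 4, let $j\le t$ and $y_j\in\mathbb D(1)$. For every unit $\psi\in I_t$,*
$$|\nabla\mu_t(y_j)|^2+|\nabla\psi(y_j)|^2\le CM(\eta_t+\gamma_j-\delta_t).$$

*Proof.* Since $\mathbb P(Z\ge1)>1/7$, we have $\mu_t+\sigma_t\le F_t^++7\eta_t$ on $Y$. So the two functions $w=F_t^++7\eta_t-\mu_t\pm\psi$ are nonnegative on $Y$.

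Their gradients and Hessians are bounded by $CM$. Taking the step $-\nabla w(y_j)/(CM)$ from $y_j$ gives Glaeser's inequality, $|\nabla w(y_j)|^2\le2CMw(y_j)$. Add the two inequalities and use $w(y_j)=7\eta_t+\gamma_j-\delta_t$. ∎

## Appendix B. Proof of Proposition 4

Write $T=T(\Lambda)$, $R=C_0M$ and $r_j=r(y_j)$. Then $R^2\le C\Lambda$ and $R+1\le\Lambda$. We take $M$, and hence $\Lambda$, large enough throughout.

**Step 1: The bound on $T$.** Apply Lemma 9 at an incumbent, noting that $F-\mu_t\in I_t$ has norm at most $R$. By (c),
$$\delta_t\le CM^3\eta_t\le\Lambda^3\eta_t.\tag{6}$$
For $2\le j\le T$, inequalities (1)–(3) give
$$e^{-C\Lambda}\le\eta_{j-1}\le(\delta_{j-1}-\gamma_j)_++\Lambda p_j.\tag{7}$$
By Lemma 8(i), at most $C\Lambda^2$ of these indices have $\Lambda p_j\ge\eta_{j-1}/2$. For every other index, $\delta_{j-1}\ge e^{-C\Lambda}/2$ and $\delta_j\le(1-\Lambda^{-3}/2)\delta_{j-1}$. Since $\delta_1\le CM$, it follows that $T\le C\Lambda^4$.

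**Step 2: Few queries lie far from $\Gamma$.** Put $N(\lambda)=\#\{j\le T:|r_j|>e^{-\lambda}\}$. We claim that
$$N(\lambda)\le C\lambda/\log\Lambda\qquad(\Lambda^{2/3}\le\lambda\le\Lambda).\tag{8}$$

First, $\gamma_j\le\delta_{j-1}+\Lambda p_j$ for $2\le j\le T$. Otherwise $\eta_{j-1}\le\tau(R-\Lambda)$, which contradicts (7).

Call $j\ge2$ *irregular* if $p_j<\Lambda^{-5}\gamma_j$. In that case $\gamma_j\le2\delta_{j-1}$, and (6) and (7) yield $\gamma_j\le(1-\Lambda^{-3}/2)\delta_{j-1}$. So irregular indices $i<j$ satisfy $\gamma_i-\gamma_j\ge\Lambda^{-3}\gamma_i/2$. Since EI chose $y_i$ when $y_j$ was available, (2) gives
$$\delta_{i-1}-\gamma_j-\Lambda\sigma_{i-1}(y_j)\le\delta_{i-1}-\gamma_i+\Lambda^{-4}\gamma_i.$$
Hence $\sigma_{i-1}(y_j)\ge\Lambda^{-5}\gamma_j$.

Put the irregular indices alternately into two classes, and all other indices into a third. Within its class, each $k_{y_j}$ has distance at least $\Lambda^{-5}\gamma_j\ge\Lambda^{-5}r_j^2$ from the span of its predecessors. Thus, for every $\lambda>0$,
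$$\text{the queries with }|r_j|>e^{-\lambda}\text{ form three }\Lambda^{-5}e^{-2\lambda}\text{-free sequences.}\tag{9}$$

For $\nu\ge\log\Lambda$, Lemma 8(ii) with $\kappa=9$ now allows at most $C\nu/\log\nu$ queries with $e^{-2\nu}<|r_j|\le e^{-\nu}$. Lemma 8(i) allows at most $C\log^2\Lambda$ queries with $|r_j|>\Lambda^{-2}$. Summing over $\nu=\lambda/2,\lambda/4,\dots$ proves (8).

**Step 3: Many queries have a moderate expected improvement.** Let $K\ge40$ be an integer constant to be chosen, and let $\Lambda^{2/3}\le\lambda\le\Lambda/K$.

Choose $x\in\Gamma$ at distance at least $c/T$ from the first $T$ queries. For $t<T$, multiply $v_{t,x}$ by the affine function of unit slope that vanishes at $y_{t+1}$ and equals $|x-y_{t+1}|$ at $x$. The product lies in $I_{t+1}$, and Lemma 7 bounds its norm by $CT$. Therefore
$$\sigma_{t+1}(x)\ge\Lambda^{-10}\sigma_t(x)\qquad(0\le t<T).\tag{10}$$

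Let $t_1=1$, and let $t_{m+1}$ be the first $t$ with $\sigma_t(x)\le\sigma_{t_m}(x)/2$. For $m\le\lambda/(11\log\Lambda)$, inequality (10) gives
$$\sigma_{t_m}(x)\ge e^{-\lambda},\qquad T-t_m\ge\frac{\Lambda-\lambda}{10\log\Lambda}.\tag{11}$$

For $m\le n$, we have $\langle v_{t_m,x},v_{t_n,x}\rangle=\sigma_{t_n}(x)/\sigma_{t_m}(x)\le2^{m-n}$. The Gram matrix of these residuals therefore has norm at most $3$, and
$$\sum_m\langle F,v_{t_m,x}\rangle^2\le3R^2\le C\Lambda.$$
At most $C\Lambda^{1/3}$ terms exceed $\lambda$. For the other terms, (3) gives $\eta_{t_m}\ge e^{-\lambda}\tau(-\sqrt\lambda)\ge e^{-2\lambda}$. We have thus found at least $\lambda/(12\log\Lambda)$ indices $j=t_m+1$ with $\eta_{j-1}\ge e^{-2\lambda}$.

**Step 4: Many queries lie off $\Gamma$.** We claim that, for a suitable $K$,
$$N(K\lambda)\ge\frac{\lambda}{50\log\Lambda}\qquad(\Lambda^{2/3}\le\lambda\le\Lambda/K).\tag{12}$$
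Write $N=N(K\lambda)$. We may assume that $N\le\lambda/\log\Lambda$.

Call $j$ *close* if $|r_j|\le e^{-K\lambda}$. A close index exists by (11); let $j_0$ be the first. For $j>j_0$ we have $\delta_{j-1}\le e^{-K\lambda}$, so
$$\eta_{j-1}\le e^{-K\lambda}+\Lambda p_j.\tag{13}$$
Let $\mathcal S$ consist of the indices from Step 3 that are close and exceed $j_0$. They satisfy $p_j\ge e^{-3\lambda}$, and
$$|\mathcal S|\ge\frac{\lambda}{12\log\Lambda}-N-1.\tag{14}$$

Call $j\in(j_0,T]$ *deep* if $p_j<e^{-20\lambda}$. By Lemma 8(ii) and our assumption on $N$, at most $C_1\lambda/\log\Lambda$ indices in $(j_0,T]$ are not deep, where $C_1$ does not depend on $K$. If $K>10C_1+1$, then (11) shows that some deep index comes after every element of $\mathcal S$.

Consider a maximal block of consecutive non-deep indices in $(j_0,T]$ that meets $\mathcal S$. Suppose that it has $n$ indices, of which $s$ lie in $\mathcal S$ and $o$ are not close. We show that
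$$s\le2o+84n/K.\tag{15}$$

Let $t$ be the last index of the block. Since $t+1$ is deep, (13) and Lemma 9 give
$$|\nabla\psi(y_j)|\le e^{-9\lambda}\|\psi\|\quad\text{for all }\psi\in I_t\text{ and all close }j\le t.\tag{16}$$

Put $v_i=v_{i-1,y_i}$, and let $U=(v_i(y_j))_{j,i}$ be indexed by the block. This matrix is triangular with diagonal entries $p_j\ge e^{-20\lambda}$, and $\|U\|\le T\le e^\lambda$. Its determinant is the product of its singular values, so at most $42n/K$ of them are below $e^{-K\lambda/2}$. In the same way, the principal submatrix indexed by $\mathcal S$ has at least $s/2$ singular values of size at least $e^{-7\lambda}$.

Let $P(y)=|By|^2/\rho^2-1=r(2+r)$, and suppose that (15) fails. By counting dimensions, there is a unit vector $v$, in the span of the $v_i$ with $i$ in both $\mathcal S$ and the block, such that:

- the vector of values of $v$ at these $s$ queries has norm at least $e^{-7\lambda}$;
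- $Pv$ vanishes at the $o$ queries of the block that are not close;
- the vector of values of $Pv$ on the block is orthogonal to the left singular vectors of $U$ with singular value below $e^{-K\lambda/2}$.

The last vector has norm at most $C\sqrt Te^{-K\lambda}$. Hence some $w$ in the span of the block's $v_i$ agrees with $Pv$ on the block and has $\|w\|\le C\sqrt Te^{-K\lambda/2}\le e^{-10\lambda}$. Both $Pv$ and $w$ vanish at all earlier queries. So $\psi=Pv-w$ lies in $I_t$, and $\|\psi\|\le CT^2$ by Lemma 7.

At one of the $s$ queries, $|v(y_j)|\ge e^{-7\lambda}/\sqrt T$. There,
$$|\nabla\psi(y_j)|\ge ce^{-7\lambda}/\sqrt T-Ce^{-K\lambda}-Ce^{-10\lambda}\ge e^{-8\lambda}.$$
This contradicts (16) and proves (15).

Summing over blocks gives $|\mathcal S|\le2N+84C_1\lambda/(K\log\Lambda)$. Together with (14), this proves (12) for large $K$.

**Step 5: Each shell controls functions on $\Gamma$.** Apply (12) at $K'\lambda$, for a large integer constant $K'$, and subtract (8). With $\kappa=KK'$, we find that for $\Lambda^{2/3}\le\lambda\le\Lambda/\kappa$, at least $\lambda/\log\Lambda$ queries lie in the shell
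$$e^{-\kappa\lambda}<|r|\le e^{-\lambda}.$$
By (9), they form three $e^{-3\kappa\lambda}$-free sequences.

Let $m=\lfloor c\lambda/\log\Lambda\rfloor$ with $c$ small. By Lemma 8(iii), every monic polynomial of degree $2m$ with zeros on the unit circle exceeds $e^{-\lambda/2}$ in modulus at some query in the shell. In particular, these queries have more than $2m$ distinct angles.

Among their angular coordinates, choose Fekete points $\zeta_0,\dots,\zeta_{2m}$, that is, points maximizing $\prod_{i<j}|\zeta_i-\zeta_j|$. Maximality implies that $\prod_{j\ne i}|\zeta_i-\zeta_j|\ge e^{-\lambda/2}$ for each $i$.

Suppose that $\|\psi\|\le1$ and $|\psi_l|\le Ce^{-\lambda}$ at the queries in the shell. Lagrange interpolation and (5) give
$$\|\psi_l\|_\infty\le C(2m+1)4^me^{-\lambda/2}+C^mm^{-m/2}\le e^{-c_1\lambda},\tag{17}$$
where $c_1\in(0,1)$ is a constant. Here we used $m=o(\lambda)$ and $m\log m\ge c\lambda$.

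**Step 6: Iteration over shells.** Let $\psi\in I_T$ be a unit vector, and put $\Lambda_l=(c_1/(2\kappa))^l\Lambda$. Choose $J=\lfloor c\log\Lambda\rfloor$ with $c$ so small that $\Lambda_J\ge\Lambda^{3/4}$. We show by induction that $\|\psi_l\|_\infty\le e^{-\Lambda_l}$ for $l\le J$.

The case $l=0$ is the definition of $T$. For the inductive step, use the shell with $\lambda=\Lambda_{l-1}/(2\kappa)$. Since $\psi$ vanishes at each query in this shell, we have there
$$|\psi_l|\le\sum_{i=1}^l|r|^{-i}e^{-\Lambda_{l-i}}+C|r|\le\sum_{i\ge1}e^{(i/2-2^{i-1})\Lambda_{l-1}}+Ce^{-\lambda}\le Ce^{-\lambda}.$$
The constant does not depend on $l$, so (17) completes the induction.

Finally, $|r|\le C$ on $Y$. By (4),
$$\max_Y|\psi|\le C^Je^{-\Lambda^{3/4}}+\sum_{l>J}C^ll^{-l/2}\le\Lambda^{-2}.$$
Taking the supremum over $\psi$ finishes the proof. ∎

## Appendix C. Proof of Theorem 3

We choose $a$ close to $1$ and then $\varepsilon_0$ small, both independently of $L$ and $Q$. We then choose $M$ large and finally $\beta$ small. The symbol $o(1)$ denotes a quantity that these successive choices make arbitrarily small.

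**Verifying the hypotheses of Proposition 4.** As $\beta\to0$, the allowed functions $G$ tend weakly to zero, because every weak limit is entire and vanishes on a disc. Hence $\langle G,v\rangle\to0$ uniformly for $v$ in any compact subset of $\mathcal H$. In particular, $G\to0$ in $C^2(\mathbb D(L))$.

Since $G$ and $\nabla G$ vanish on $\Gamma$, the ratios $|G|/r^2$ and $|\nabla G|/|r|$ tend uniformly to zero on $\mathbb D(L)$. For small $\beta$, the function $\gamma/M$ is therefore within a factor of two of $\max F_a-F_a\circ B$. This gives (a) and (b), with $C_0$ independent of $M$ and $\beta$.

For small $\varepsilon_0$, it also shows that $\gamma(y)\le\gamma_1$ implies $|r(y)|\le1/2$. In that region $|y|\le2\rho$ and $|\nabla F|\ge cM|r|$, which gives (c). Every incumbent is thus at distance $o(1)$ from the origin, and $F_t^+=(1+o(1))M$.

**The second query.** At distance $s$ from $y_1$, with $k=e^{-s^2/2}$,
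$$u_1=\sqrt{1-k^2}\;\tau\!\left(-F(y_1)\sqrt{\frac{1-k}{1+k}}\right).$$
This is at most $s$. It is at least $c/M$ when $s=1/M$, and at most $e^{-c\varepsilon_0^2M^2}$ when $s\ge\varepsilon_0$. Therefore
$$c/M\le|y_2-y_1|\le\varepsilon_0.\tag{18}$$

Now suppose that $x=y_{t+1}$ lies outside $\mathbb D(5)$, where $t\ge2$. Then $F(x)\le M/100$. Put
$$z=\frac{F_t^+-\mu_t(x)}{\sigma_t(x)},\qquad\Lambda_0=M^2/100,\qquad T_0=T(\Lambda_0).$$

**Case 1: $t\ge T_0$.** By Proposition 4, $\sigma_t\le\Lambda_0^{-2}$ on $Y$, so $|F-\mu_t|\le1$ there. Hence $z\ge1/\sigma_t(x)\ge\Lambda_0^2$. By (1) and (3),
$$\max_\Gamma\sigma_t\le e^{-z^2/2}/\tau(-C_0M)\le e^{-z}.$$
Proposition 4 with $\Lambda=z$ gives $\sigma_t(x)\le z^{-2}$. This contradicts $\sigma_t(x)\ge1/z$.

**Case 2: $t<T_0$.** Choose $x'\in\Gamma$ with $\sigma_t(x')>e^{-\Lambda_0}$. Let $\tilde G$ be the projection of $G$ onto the span of the kernels at $y_1,\dots,y_t,x,x'$. Since $T_0\le C\Lambda_0^4$, Lemma 7 and the weak convergence of $G$ give $\|\tilde G\|=o(1)$.

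The function $\tilde F=M(F_a\circ B+\tilde G)$ agrees with $F$ at all these points. By the Fourier formula for the norm, $\|\tilde F/M-F_1\|=o(1)$. The function $F_1$ has squared norm $2$, and its Hessian vanishes at the origin.

The operator $2\Pi_t-I$ is an isometry, so, as in Buzano's inequality,
$$\mu_t(x)=\langle\Pi_t\tilde F,k_x\rangle\le\tfrac12\big(F(x)+\|\tilde F\|\big)\le0.72M.$$
Hence $z\ge M/4$ and $\eta_t\le e^{-z^2/2}\le e^{-M^2/32}$.

Put $b=\|\tilde F-\mu_t\|$. Applying (3) at $x'$ and using (1) gives $z^2\le(b+2)^2+2\Lambda_0+3$. As in the method of Gutmann (2001), consider the minimum-norm interpolant that takes the value $F_t^+$ at $x$. It is $F'=\mu_t+z\,v_{t,x}$, and
$$\|F'\|^2=\|\mu_t\|^2+z^2\le\|\tilde F\|^2+2\Lambda_0+O(M)\le(2.02+o(1))M^2.\tag{19}$$

Let $y^+$ be an incumbent. By (18), one of $y_1,y_2$ equals $y^++se$, where $|e|=1$ and $c/M\le s=o(1)$. The function $E=F'-\tilde F$ lies in $I_t$ and has norm at most $3M$. By Lemma 9, $|\nabla E(y^+)|\le CM^{3/2}e^{-M^2/64}$.

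Since $E$ vanishes at both $y^+$ and $y^++se$, Taylor's formula gives $\partial_e^2E(y^+)=o(1)M$. It follows that $\partial_e^2F'(y^+)=o(1)M$. The functional
$$\mathcal L\psi=\tfrac32\psi(y^+)+\tfrac12\partial_e^2\psi(y^+)+\psi(x)$$
therefore satisfies $\mathcal LF'=(\frac52+o(1))M$.

With $\nu=|x-y^+|\ge4$, differentiating the kernel gives
$$\|\mathcal L\|^2\le\tfrac94+\tfrac34-\tfrac32+1+(2+\nu^2)e^{-\nu^2/2}\le2.51.$$
Hence $\|F'\|^2\ge(2.49-o(1))M^2$, which contradicts (19). ∎

## Appendix D. Proof of Theorem 6

After a rotation and rescaling, the objective is $F(y)=h_0(y^{(1)})$ on a compact set $Y$, where $h_0$ lies in the one-dimensional RKHS $\mathcal H_1$ of unit length scale. Constants may now depend on $h_0$ and $Y$.

**An error bound outside the RKHS.** For $w\in\mathbb R$, put $F^w(y)=h_0(y^{(1)})e^{-(y^{(2)}-w)^2/2}$. Then $F=(2\pi)^{-1/2}\int F^w\,dw$ pointwise. Interpolation is linear, so for an unqueried $x\in Y$,
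$$F(x)-\mu_t(x)=\frac{\sigma_t(x)}{\sqrt{2\pi}}\int q(w)\,dw,\qquad q(w)=\langle F^w,v_{t,x}\rangle.$$

Since $\mathcal H=\mathcal H_1\otimes\mathcal H_1$, the map sending $\psi$ to the function $w\mapsto\langle F^w,\psi\rangle$ is bounded into $\mathcal H_1$, and hence into $L^2(\mathbb R)$. It turns multiplication by $y^{(2)}$ into multiplication by $w$.

The residual $v_{t,x}$ is the last Gram–Schmidt vector for the points $y_1,\dots,y_t,x$. Lemma 7 therefore gives $\|q\|_{L^2}\le C$ and $\|wq\|_{L^2}\le C\sqrt t$. Splitting the integral at $|w|=\sqrt t$ and applying Cauchy–Schwarz, we obtain
$$|F-\mu_t|\le Ct^{1/4}\sigma_t\quad\text{on }Y.$$

**The regret.** Fix $T$ with $\delta_T>0$, and put $R=CT^{1/4}\ge1$. Apply (2) and (3) at a maximizer $x$. For $t\le T$,
$$\eta_t\ge\max\{\delta_T-R\sigma_t(x),\ \sigma_t(x)\tau(-R)\}\ge\eta:=\frac{\delta_T\,\tau(-R)}{2R}.$$

Call $j\in[2,T]$ irregular if $p_j<\eta/(8R)$. By (2), such an index satisfies $\delta_{j-1}-\gamma_j\ge3\eta/4$. So irregular indices $i<j$ satisfy $\gamma_i-\gamma_j\ge3\eta/4$. Since $u_{i-1}(y_j)\le u_{i-1}(y_i)$, inequality (2) then gives $\sigma_{i-1}(y_j)\ge\eta/(2R)$.

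As in Step 2 of Appendix B, the first $T$ queries form three $\varepsilon$-free sequences, where by (1)
$$\varepsilon=\eta/(8R)\ge\delta_Te^{-C\sqrt T}.$$
For large $T$, Lemma 8(i) forces $\log(1/\varepsilon)\ge c\sqrt T\log T$. Hence $\delta_T\le\exp(C\sqrt T-c\sqrt T\log T)$, which proves the theorem. ∎

The regret argument also applies to any $F\in\mathcal H$, with $R=\max\{1,\|F\|\}$. If $f$ is admissible, then $f(Ay)$ is almost surely band-limited and so lies in $\mathcal H$ after rescaling. This proves the statement about restricted REMBO that follows Theorem 2.
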